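# Sensitivity curves in weighted Q-learning turn back: a sharp threshold, the limiting curve and the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Q-learning accommodates nonignorable missing pseudo-outcomes through an exponential tilt, whose size is a sensitivity parameter varied by the analyst. We ask whether the resulting curve of estimates measures sensitivity. It does so up to an explicit threshold. For pseudo-outcomes with Gaussian tails of scale $\sigma$, the threshold is $\sqrt{2\log N}/\sigma$, where $N$ is the order of the number of patients in a kernel window. Beyond it, the inverse probability weights lose mass, and with a Gaussian kernel the curve turns back to the complete case estimate. We derive the entire limiting curve for a class of tails and kernels, and prove a distribution-free, finite-sample form of the loss of mass. The estimated regime can miss a true tipping point or report a false one, and the sum of the weights detects the threshold. We also obtain the exact first-order minimax risk for estimating the sensitivity curve over a class of near-Gaussian laws. The results offer an explanation for the insensitivity reported in published simulations of the method.

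## 1 Introduction

A dynamic treatment regime chooses each of a patient's treatments from the history available at the time. Q-learning estimates the best regime by a backward sequence of regressions (Murphy, 2003; Chakraborty and Moodie, 2013). Before the final stage, the response in each regression is a pseudo-outcome computed from the covariates of the next stage. Sun, Fu and Su (2023) pointed out that nonignorable missingness of these covariates passes to the pseudo-outcome. Their WQ-SA method corrects for this by inverse probability weighting, with a sensitivity parameter $\gamma$ that the analyst varies.

Sensitivity analysis by exponential tilting is well established (Scharfstein, Rotnitzky and Robins, 1999). Kim and Yu (2011) combined it with kernel smoothing, and Shao and Wang (2016) developed the profiled weights used in WQ-SA. Sun, Fu and Su (2025) have since used instrument-based missingness weights in direct-search estimation of regimes. The theory for these kernel weights holds $\gamma$ fixed as the sample grows. A sensitivity analysis instead holds the sample fixed and increases $\gamma$.

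Our question comes from Web Table 6 of Sun et al. (2023). The true value there is $\gamma=1$, yet the estimates hardly change when $\gamma=7$ is assumed, and this is interpreted as robustness. In that design, however, $\gamma=7$ places the missing pseudo-outcomes more than eleven standard deviations above the true Q-function. Moreover, the small change that does occur is toward the estimate at $\gamma=0$. What does the method estimate when $\gamma$ is large?

One part of the answer is known. A sum of $N$ independent terms $e^{\gamma Y_i}$ is dominated by its largest terms once $\gamma$ passes a critical value. This is the freezing transition of the random energy model (Derrida, 1981; Bovier, Kurkova and Löwe, 2002), extended to Weibull-type tails by Ben Arous, Bogachev and Molchanov (2005). It limits moment estimation (Angeletti, Bertin and Abry, 2012), importance sampling (Chatterjee and Diaconis, 2018; Iyer et al., 2025) and high-dimensional density estimation (Biroli and Mézard, 2024). Diverging tilts also occur in the study of weak shadow variables by Bücker (2026). Freezing predicts that a tilted sample mean levels off at the sample maximum. It cannot by itself explain a reversal, because a tilted sample mean is increasing in $\gamma$.

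We show that the reversal comes from evaluating the normalizing sum at each respondent's own history. Theorem 1 shows that expected weights decrease with $\gamma$ in finite samples. Theorem 2 extends consistency from fixed $\gamma$ to the whole range below a sharp threshold and gives the limiting curve beyond it. Theorem 3 determines what any estimator can achieve. To our knowledge, the loss of mass, the reversal with its dependence on the kernel, and the minimax constant are new.

## 2 Method

### 2.1 Setting and notation

Fix a stage before the last, and consider the $n$ patients with complete histories at that stage. Their data are independent and identically distributed. Let $G=(X,A)$, where $X\in[0,1]^d$, $d\ge1$, is the continuous part of the history. The variable $A$ takes finitely many values and comprises the current treatment and any discrete history. We call its values strata.

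Let $Y$ be the pseudo-outcome, and let $R=1$ if it is observed. Patients with $R=1$ are respondents. Write $q$ for the density of $G$ and $\pi(g)=P(R=1\mid G=g)$. Write $f(y\mid g)$ for the density of $Y$ given $G=g$ and $R=1$, with probability $P_g$ and expectation $E_g$.

The sensitivity model is
$$P(R=1\mid G=g,Y=y)=[1+\exp\{s(g)+\gamma y\}]^{-1},\tag{1}$$
with $s$ unspecified. We take $\gamma\ge0$; for negative values, change the sign of $Y$. By Bayes' rule, the missing pseudo-outcomes then have the law
$$P_{g,\gamma}(dy)=e^{\gamma y}f(y\mid g)\,dy/Z_\gamma(g),\qquad Z_\gamma(g)=E_ge^{\gamma Y}.$$
Let $m_\gamma(g)$ be its mean. The Q-function implied by $\gamma$ is $Q_\gamma=\pi m_0+(1-\pi)m_\gamma$. For a linear working model $\phi(g)^{\mathrm T}\theta$, the population sensitivity curve is
$$\theta(\gamma)=\Sigma^{-1}E\{\phi(G)Q_\gamma(G)\},\qquad \Sigma=E\{\phi(G)\phi(G)^{\mathrm T}\}.$$
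We omit the argument $G$ inside expectations from now on.

### 2.2 Weighted Q-learning with a sensitivity parameter

Let $K$ be a kernel with $0\le K\le K(0)=1$; its scale does not affect the weights. For a bandwidth $h$, put $K_{ij}=K\{(X_j-X_i)/h\}\mathbb I(A_i=A_j)$, so that discrete variables are matched exactly. Let $\widehat Y_i$ be the estimated pseudo-outcome. Equation (5) of Sun et al. (2023) gives respondent $i$ the weight
$$\widehat w_i=1+M_i\widehat\xi_i,\qquad M_i=\sum_j(1-R_j)K_{ij},\qquad \widehat\xi_i=\frac{R_ie^{\gamma\widehat Y_i}}{\sum_jR_jK_{ij}e^{\gamma\widehat Y_j}}.\tag{2}$$
The sums include $j=i$. We set $\widehat\xi_i=0$ for nonrespondents, and write $\xi_i$ for the same quantity computed from the $Y_j$.

The estimator $\widehat\theta(\gamma)$ is the weighted least squares coefficient of $\widehat Y_i$ on $\phi(G_i)$ among respondents. The complete case estimator $\widehat\theta_{\rm CC}$ uses unit weights.

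The excess weight $\widehat w_i-1$ is the number of nonrespondents whom patient $i$ represents. The fraction of nonrespondents represented is therefore
$$\widehat\kappa(\gamma)=\frac{\sum_iR_i(\widehat w_i-1)}{\sum_i(1-R_i)}.$$
Its population counterpart equals one for every $\gamma$.

### 2.3 Why do the weights lose mass?

**Theorem 1.**

*(i) Condition on all $(G_j,R_j)$. Suppose that the observed pseudo-outcomes in the stratum of respondent $i$ are independent with a common nondegenerate distribution. Then $E\xi_i$ is nonincreasing in $\gamma\ge0$. It is strictly decreasing if some respondent $j$ has $0<K_{ij}<1$, and constant otherwise.*

*(ii) Suppose that $K>0$ everywhere. In any data set without tied $\widehat Y_i$, every weight tends to one as $\gamma\to\infty$, except that of the respondent with the largest $\widehat Y_i$ in each stratum, which tends to $1+M_i$.*

Part (i) needs no tail or moment condition. The quantity $\xi_i$ is the probability that patient $i$ wins a random contest in which neighbour $j$ carries the handicap $-\log K_{ij}$. As $\gamma$ grows, the handicaps matter less. Patient $i$ must then compete with more distant patients, while the number $M_i$ of nonrespondents to be represented stays the same.

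### 2.4 The limiting sensitivity curve

Throughout, $c$ and $C$ denote positive constants.

*Assumption 1 (Design).* The functions $q$, $\pi$ and $\phi$ are Lipschitz in $x$, with $q>0$ and $0<\pi<1$. The matrix $\Sigma$ is nonsingular.

*Assumption 2 (Tails).* We have $f=e^{-V}$, with $V$ continuously differentiable in $y$. For some $p>1$ and some continuous positive function $\sigma$,
$$\partial_yV(y,g)/y^{p-1}\to\sigma(g)^{-p}\quad\text{as }y\to+\infty,\text{ uniformly in }g.$$
Also $V(y,g)\ge c|y|^p-C$ and $|V(y,x,a)-V(y,x',a)|\le C\|x-x'\|(1+|y|)^C$.

*Assumption 3 (Smoothing).* The kernel is continuous at zero and satisfies $K(u)\le Ce^{-c\|u\|}$. The bandwidth satisfies $h\le n^{-c}$ and $N:=nh^d\ge n^c$.

*Assumption 4 (Later stages).* $\max_{i:R_i=1}|\widehat Y_i-Y_i|=O_P(n^{-c})$.

Gaussian pseudo-outcomes correspond to $p=2$, with standard deviation $\sigma(g)$. Assumption 4 holds at the penultimate stage when the final Q-function is linear, its coefficients are estimated at the root-$n$ rate, and its regressors have a moment of order greater than two. The optimal later treatment need not be unique.

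Put $u_n=(p\log N)^{1/p}$ and $\lambda_n=u_n^{p-1}$. Both equal $\sqrt{2\log N}$ when $p=2$. For $b\ge0$, define
$$\alpha_b(g)=\frac1{\max\{1,b\sigma(g)\}},\qquad \kappa_b(g)=\frac{\int K}{\int K^{\alpha_b(g)}},\qquad \mu_b(g)=\sigma(g)\min\{1,b\sigma(g)\}^{1/(p-1)},$$
and
$$\Theta^*(b)=\Sigma^{-1}E\{(1-\pi)\sigma(b\sigma)^{1/(p-1)}\phi\},$$
$$\Theta(b)=\big(E[\{\pi+(1-\pi)\kappa_b\}\phi\phi^{\mathrm T}]\big)^{-1}E\{(1-\pi)\kappa_b\mu_b\phi\}.$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) If $b_0\max_g\sigma(g)<1$, then for some $c>0$,*
$$\sup_{0\le\gamma\le b_0\lambda_n}\|\widehat\theta(\gamma)-\theta(\gamma)\|=O_P(n^{-c}).$$

*(ii) For every finite $B$, uniformly in $b\in[0,B]$,*
$$\frac{\theta(b\lambda_n)}{u_n}\to\Theta^*(b),\qquad \frac{\widehat\theta(b\lambda_n)}{u_n}\stackrel p\to\Theta(b),\qquad \widehat\kappa(b\lambda_n)\stackrel p\to E(\kappa_b\mid R=0).$$

*(iii) If $K$ is continuous and positive everywhere, the second convergence is uniform on $[0,\infty)$, and $\Theta(b)\to0$ as $b\to\infty$. If also the $\widehat Y_i$ have no ties, then $\lim_{\gamma\to\infty}\widehat\theta(\gamma)-\widehat\theta_{\rm CC}\stackrel p\to0$.*

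To read the result, take $p=2$ and a Gaussian kernel, so that $\kappa_b=\alpha_b^{d/2}$. Suppose that $\pi$ and $\sigma$ depend only on the stratum and that the working model has an intercept for each stratum. With $\beta=\gamma\sigma/\sqrt{2\log N}$, the population Q-function divided by $u_n$ tends to $(1-\pi)\sigma\beta$. The fitted Q-function divided by $u_n$ tends to
$$\begin{cases}(1-\pi)\sigma\beta,&\beta\le1,\\[4pt] \dfrac{(1-\pi)\sigma}{1-\pi+\pi\beta^{d/2}},&\beta>1.\end{cases}\tag{3}$$
The estimate follows its target up to $\beta=1$ and then decreases, more quickly when there are more continuous covariates. In particular, the range in part (i) is sharp. With an indicator kernel, $\kappa_b=1$ and the limit is constant for $\beta>1$.

*Remark 1.* Sampling variability gives little warning of the failure. By Lemma 1 below, $\widehat\theta(\gamma)$ is within $O_P(n^{-c})$ of a nonrandom curve throughout $[0,B\lambda_n]$. Beyond the threshold, its error in (3) nevertheless diverges.

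*Remark 2.* The weights do give a warning. Suppose that $0<K<1$ on a set of positive measure. Then the limit of $\widehat\kappa(b\lambda_n)$ is less than one exactly when $b\max_g\sigma(g)>1$. A plot of $\widehat\kappa$ therefore locates the threshold asymptotically, without knowledge of $p$ or $\sigma$.

### 2.5 Consequences for the estimated regime

Let $A$ be uniform on $\{-1,1\}$, and let $X$ be uniform and independent of $(A,R,Y)$. Take $\phi=(1,A)^{\mathrm T}$, $\widehat Y_i=Y_i$, a Gaussian kernel, and a bandwidth satisfying Assumption 3. In arm $a$, let the response probability be $\pi_a$ and the observed pseudo-outcomes be $\mathcal N(\nu_a,\sigma_a^2)$. Treatment 1 is optimal under (1) when
$$\Delta(\gamma)=\nu_1-\nu_{-1}+\gamma\{(1-\pi_1)\sigma_1^2-(1-\pi_{-1})\sigma_{-1}^2\}>0.$$
Let $\widehat\Delta(\gamma)$ be the fitted contrast.

**Corollary 1.**

*(i) (A false tipping point.) Let $(\nu_1,\sigma_1,\pi_1)=(1,2,4/5)$ and $(\nu_{-1},\sigma_{-1},\pi_{-1})=(0,1,1/2)$. Treatment 1 is optimal for every $\gamma\ge0$. With probability tending to one, WQ-SA recommends treatment $-1$ at $\gamma=\lambda_n$.*

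*(ii) (A missed tipping point.) Fix $b_*>1$. Let $(\nu_1,\sigma_1,\pi_1)=(0,1,1/2)$ and $(\nu_{-1},\sigma_{-1},\pi_{-1})=(b_*u_n/4,1,3/4)$. Treatment 1 is optimal for every $\gamma>b_*\lambda_n$. With probability tending to one, WQ-SA recommends treatment $-1$ simultaneously for all $\gamma\ge0$.*

*Proof.* In (i), $\Delta(\gamma)=1+0.3\gamma$. By (3), the limit of $\widehat\Delta(\lambda_n)/u_n$ is at most $0.4-0.5<0$.

In (ii), $\Delta(\gamma)=(\gamma-b_*\lambda_n)/4$. Shifting one arm leaves the weights unchanged, so Theorem 2(iii) applies after subtracting $\nu_{-1}$. Thus $\widehat\Delta(b\lambda_n)/u_n+b_*/4$ converges uniformly in probability. The limit is $b/4$ for $b\le1$, and $2/(4+3b^{d/2}+b^{-d/2})$ for $b>1$. It never exceeds $1/4$. ∎

### 2.6 How far can any method go?

We now allow arbitrary estimators, and leave the tail of $f$ uncertain within fixed limits. Fix $0<\underline\sigma<\overline\sigma$, $L>0$ and a law of $(G,R)$ satisfying Assumption 1. Let $\mathcal F$ consist of the conditional densities $e^{-V}$ such that $\partial_yV$ is absolutely continuous in $y$ and
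$$\overline\sigma^{-2}\le\partial_y^2V\le\underline\sigma^{-2}\ \text{ a.e.},\qquad|\partial_yV(0,g)|\le L,$$
$$|V(y,x,a)-V(y,x',a)|\le L\|x-x'\|(1+|y|)^3.$$
The data are $(G_i,R_i,R_iY_i)$, $i=1,\ldots,n$. For $\varepsilon\in(0,1)$, define an estimator by the following steps.

1. Divide each stratum into cubic cells of side $1/\lceil\log^3n\rceil$. Put $\gamma_0=\min\{\gamma,(1-\varepsilon)\sqrt{2\log n}/\overline\sigma\}$.
2. In each cell $\mathcal C$, compute $\widehat m_{\mathcal C}=\sum_{i\in\mathcal C}R_iY_ie^{\gamma_0Y_i}/\sum_{i\in\mathcal C}R_ie^{\gamma_0Y_i}$, with $0/0=0$.
3. Give each nonrespondent in the cell the value $\widehat m_{\mathcal C}+(\overline\sigma^2+\underline\sigma^2)(\gamma-\gamma_0)/2$.
4. Regress the completed pseudo-outcomes on $\phi$ by ordinary least squares. Return zero if the sample version of $\Sigma$ has an eigenvalue below $1/n$.

**Theorem 3.** *Let $\gamma_n=b\sqrt{2\log n}$ with $b\ge0$, and let $\omega$ be a fixed vector. Then*
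$$\lim_{n\to\infty}\frac{\inf_{\widetilde\theta}\sup_{f\in\mathcal F}E|\omega^{\mathrm T}\{\widetilde\theta-\theta(\gamma_n)\}|}{\sqrt{2\log n}}=\frac{\overline\sigma^2-\underline\sigma^2}2\Big(b-\frac1{\overline\sigma}\Big)_+E\{(1-\pi)|\omega^{\mathrm T}\Sigma^{-1}\phi|\}.$$
*The estimator above attains this limit as $n\to\infty$ and then $\varepsilon\downarrow0$. If $b\le(1-\varepsilon)/\overline\sigma$, its maximal risk tends to zero without normalization.*

The loss of mass can thus be avoided, and the threshold can be raised to $\sqrt{2\log n}/\overline\sigma$. For Gaussian pseudo-outcomes with standard deviation $\overline\sigma$ and the usual bandwidth $h\asymp n^{-1/(d+4)}$, WQ-SA covers only the fraction $2/\sqrt{d+4}$ of this range. Past the larger threshold, linear extrapolation is minimax to first order. The remaining error is set by the assumed uncertainty about the tail.

## 3 Application to the published results

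In Simulation 3 of Sun et al. (2023), the stage 1 pseudo-outcome is $Q(G)+e$, where $Q$ is the true Q-function. Reading their $N(0,3)$ as having variance 3, the residual $e$ is the sum of independent $\mathcal N(0,3.75)$ and uniform$(-1/2,1/2)$ variables. The log odds of missingness are $o(G)+e$ for a function $o$.

Let $f_e$ be the residual density. Under $P_{g,\gamma}$, the residual has density proportional to
$$\frac{f_e(z)e^{\gamma z}}{1+e^{o(g)+z}}\ \propto\ \frac{f_e(z)e^{(\gamma-1)z}}{1+e^{-o(g)-z}}.$$
The first denominator increases in $z$ and the second decreases. The mean therefore lies between the means of $f_e$ tilted by $\gamma-1$ and by $\gamma$. For $\gamma\ge1$,
$$3.75(\gamma-1)\le m_\gamma(g)-Q(g)\le3.75\gamma+0.5.\tag{4}$$
At $\gamma=7$, the missing residuals must average at least 22.5. The expected maximum of 2000 residuals is below 8.1.

Consider the central history $(x_{1,1},x_{1,2})=(0,1)$. There $o=1.5$ under treatment 1, so the missingness probability exceeds $1/2$. Under treatment $-1$, $o=-4.5$ and the probability is at most $E\exp(-4.5+e)<0.076$. Since $Q_\gamma-Q=(1-\pi)(m_\gamma-m_1)$, inequality (4) shows that assuming $\gamma\ge3$ should raise half the treatment contrast by at least $0.795\gamma-2.02$.

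**Table 1.** Half the stage 1 treatment contrast at the central history, minus its true value. The first row adds the two published blip coefficient biases for $n=2000$. It concerns a linear fit, while the second row is pointwise.

| $\gamma$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | CC |
|---|---|---|---|---|---|---|---|---|---|
| Published estimate | −0.457 | 0.009 | −0.055 | −0.040 | −0.086 | −0.131 | −0.169 | −0.190 | −0.399 |
| Implied by (1) | | 0 | | ≥0.3 | ≥1.1 | ≥1.9 | ≥2.7 | ≥3.5 | |

The published curve rises, stops, and moves back toward the complete case value, as in (3). Even with $N$ replaced by 2000, the first-order threshold is about 2.01. This comparison is qualitative, because Theorem 2 is asymptotic and one covariate in that simulation is unbounded. We have not run new simulations.

The sensitivity curve in their MIMIC-III analysis also flattens, between $\gamma=0.75$ and $1.25$. That outcome is bounded, so some flattening may be real, and the published numbers do not settle the matter. The diagnostic $\widehat\kappa$ could be computed from the weights already used there.

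## 4 Discussion

A flat sensitivity curve from kernel-profiled weights need not indicate a robust conclusion. It may mean that the tilt has exhausted the local sample. This is compatible with consistency at fixed $\gamma$, but the threshold grows so slowly that it can fall inside an ordinary range of sensitivity parameters. We suggest reporting $\widehat\kappa(\gamma)$ with the curve, and treating the range in which it has fallen appreciably as unexplored.

Our results concern nonnegative kernels and one stage at a time, with later stages satisfying Assumption 4. They describe point estimation. We have not determined the range in which bootstrap intervals remain valid, which may be shorter. The cells in Section 2.6 were chosen for the asymptotic argument, and their practical tuning remains open.

## Web Appendix A: Proof of Theorem 1

Let $j$ range over the respondents in the stratum of $i$, and put $c_j=-\log K_{ij}\in[0,\infty]$. Let $U_j=\gamma Y_j+\varepsilon_j$, where the $\varepsilon_j$ are independent with distribution function $H_0(z)=\exp(-e^{-z})$. The Gumbel representation of logit probabilities (McFadden, 1974) gives
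$$\xi_i=P(U_j\le U_i+c_j\text{ for all }j\ne i\mid\text{the pseudo-outcomes}).$$
If $H_\gamma(z)=EH_0(z-\gamma Y)$ is the distribution function of $U_j$, then
$$E\xi_i=\int_0^1\prod_{j\ne i}H_\gamma\{H_\gamma^{-1}(v)+c_j\}\,dv.$$
Factors with $c_j=0$ or $c_j=\infty$ do not depend on $\gamma$. We show that the others decrease strictly. This is a form of the link between log-concavity and dispersion studied by Lewis and Thompson (1981).

For $\gamma>0$, the function $y\mapsto yH_0'(z-\gamma y)$ is bounded, locally uniformly in $(z,\gamma)$. Hence $H_\gamma(z)$ is continuously differentiable, and
$$\partial_\gamma H_\gamma(z)=-H_\gamma'(z)\psi(z),\qquad\psi(z)=E(Y\mid U=z).$$
Since $\log H_0'$ is strictly concave, the laws of $Y$ given $U=z$ have strictly increasing likelihood ratios. Thus $\psi$ is strictly increasing. With $z=H_\gamma^{-1}(v)$, implicit differentiation gives $\partial_\gamma z=\psi(z)$. For $0<c_j<\infty$,
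$$\frac{d}{d\gamma}H_\gamma(z+c_j)=H_\gamma'(z+c_j)\{\psi(z)-\psi(z+c_j)\}<0.$$
Continuity of $E\xi_i$ at $\gamma=0$ follows by bounded convergence. This proves (i).

For (ii), divide the numerator and denominator of $\widehat\xi_i$ by the largest $e^{\gamma\widehat Y_j}$ in the stratum, and let $\gamma\to\infty$. ∎

## Web Appendix B: Proof of Theorem 2

### B.1 Preliminaries

Fix $B\ge1$, let $\gamma=b\lambda_n$ with $b\in[0,B]$, and take $n$ large. Write
$$\ell=\log N,\quad\rho=\log^2n,\quad r=\pi q,\quad k_\alpha=\textstyle\int K^\alpha,\quad W=e^{\gamma Y},\quad\beta=b\sigma(g).$$
The symbol $\epsilon_n$ denotes a term of either sign that is $O(n^{-c})$ for some $c>0$, uniformly in $g$, $b$ and the arguments displayed.

Choose $D>\max\sigma$, independently of $B$, such that $\sup_gP_g(|Y|>Du_n)\le n^{-6}$. Let $\Omega_n$ be the event that all observed $|Y_i|\le Du_n$, so that $P(\Omega_n^c)\le n^{-5}$. For $g=(x,a)$, put $g_u=(x+hu,a)$. Call $g$ interior if $x+hu\in[0,1]^d$ whenever $\|u\|\le\rho$. The other histories have probability $\epsilon_n$. Assumptions 1–3 give
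$$\frac{f(y\mid g_u)}{f(y\mid g)}=1+\epsilon_n,\quad\frac{r(g_u)}{r(g)}=1+\epsilon_n\qquad(\|u\|\le\rho,\ |y|\le Du_n),\tag{5}$$
$$K(u)e^{2\gamma Du_n}\le n^{-6}\qquad(\|u\|>\rho).\tag{6}$$

Substitute $y=\sigma(g)u_nv$. Then $\gamma y=p\beta\ell v$, and
$$V(y,g)=\ell\{v^p+o(1)\}\ \text{ for bounded }v\ge0,\qquad V(y,g)\ge c\ell|v|^p-C\ \text{ for all }v,\tag{7}$$
uniformly in $g$. The function $p\beta v-v^p$ has its unique maximum on $[0,\infty)$ at $\beta^{1/(p-1)}$. Laplace's method gives, uniformly in $g$ and $b$,
$$\frac{\log Z_\gamma}{\ell}=(p-1)\beta^{p/(p-1)}+o(1),\quad\frac{m_\gamma}{u_n}=\sigma\beta^{1/(p-1)}+o(1),\quad\int y^2dP_{g,\gamma}=O(u_n^2).\tag{8}$$
This proves the first limit in (ii).

The measure that the estimator implicitly assigns to a missing pseudo-outcome is
$$\Xi_g(dy)=Nr(g)k_1\,E(\xi_1\mid G_1=g,R_1=1,Y_1=y)\,f(y\mid g)\,dy.$$
Let $F_g(t)=E_g(1-e^{-tW})$, which is concave and increases strictly from 0 to 1. Let
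$$J_g(t)=E\{R_2(1-e^{-tK_{12}W_2})\mid G_1=g\}=h^d\int r(g_u)F_{g_u}\{K(u)t\}\,du,$$
where $u$ is restricted by $x+hu\in[0,1]^d$. Applying $1/S=\int_0^\infty e^{-tS}dt$ to the denominator of $\xi_1$ gives, for Borel sets $\mathcal Y$,
$$\Xi_g(\mathcal Y)=Nr(g)k_1\int_0^\infty E_g\{We^{-tW}\mathbb I(Y\in\mathcal Y)\}\{1-J_g(t)\}^{n-1}dt.\tag{9}$$

Let $\widetilde k(g)$ be the integral of $K$ over admissible $u$ with $\|u\|\le\rho$. It is bounded below, and equals $k_1+\epsilon_n$ for interior $g$. By (5) and the concavity bound $F_g(Kt)\ge KF_g(t)$,
$$nJ_g(t)\ge(1+\epsilon_n)r(g)\widetilde k(g)NF_g(t)+\epsilon_n\qquad(t>0).\tag{10}$$
Define $t(v)$ by $NF_g\{t(v)\}=v$. Then (9) and (10) yield
$$\Xi_g(\mathbb R)=r(g)k_1\int_0^N[1-J_g\{t(v)\}]^{n-1}dv\le(1+\epsilon_n)\frac{k_1}{\widetilde k(g)}\le C.\tag{11}$$

### B.2 Concentration

**Lemma 1.** *For bounded measurable $\chi$ and $j\in\{0,1\}$,*
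$$\sup_{b\le B}\bigg|\frac1n\sum_iM_i\widehat\xi_i\chi(G_i)\widehat Y_i^{\,j}-E\Big\{(1-\pi)\chi\int_{|y|\le Du_n}y^j\,\Xi_G(dy)\Big\}\bigg|=O_P(n^{-c}).$$

*Proof.* Choose $\delta>0$ with $K\ge1/2$ on $[-\delta,\delta]^d$. Within a stratum, the $\xi_i$ in any cube of side $\delta h$ sum to at most 2. Indeed, each denominator is at least half the sum of the observed $W$ in that cube. This holds for any subsample and any pseudo-outcome values. Hence $h^d\sum_i\xi_i\le C$, and patients who are not interior contribute $O(\rho h)$ to this sum. The same holds for $\widehat\xi_i$.

Let $T=h^d\sum_i\xi_i\varphi(G_i,Y_i)$ with $|\varphi|\le1$. Use primes for quantities computed without patient $n$. Then $\xi_i'\ge\xi_i$ and
$$|T-T'|\le h^d\Gamma,\qquad\Gamma=\xi_n+\sum_{i<n}(\xi_i'-\xi_i).$$
Always $\Gamma\le Ch^{-d}$. On $\Omega_n$, we have $\xi_i'-\xi_i\le K_{in}e^{2\gamma Du_n}$. The cube bound for patients within $\rho h$ of $X_n$, and (6) for the others, give $\Gamma\le C\rho^d$ on $\Omega_n$.

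By (11), $E\xi_n\le C/N$. By the calculation in (9), followed by (10),
$$E(\xi_1'-\xi_1\mid G_1=g,R_1=1)=\int J_g(1-J_g)^{n-2}dF_g\le\frac4n\int e^{-nJ_g/2}dF_g\le\frac C{nN}.$$
Thus $E\Gamma\le C/N$. For a symmetric statistic, the inequality of Efron and Stein (1981) gives $\operatorname{var}T\le nE(T-T')^2$. Therefore
$$\operatorname{var}T\le Cnh^{2d}(\rho^d/N+h^{-2d}n^{-5})=\epsilon_n.$$

On $\Omega_n$, a change of size $\eta$ in $\gamma$ changes each respondent's $\log\xi_i$ by at most $2Du_n\eta$. Apply Chebyshev's inequality on a grid of mesh $n^{-c'}$, with $c'$ small, and interpolate using $h^d\sum_i\xi_i\le C$. This gives $\sup_b|T-ET|=O_P(n^{-c})$.

Replacing $Y$ by $\widehat Y$ changes each $\log\xi_i$ by at most $2\gamma\max_k|\widehat Y_k-Y_k|=O_P(n^{-c})$. Bernstein's inequality, conditional on $G_i$, and a union bound show that, with probability tending to one, $\max_iM_i\le CN$ and
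$$M_i/N=\{1-\pi(G_i)\}q(G_i)k_1+\epsilon_n$$
for all interior respondents. Finally, take $\varphi$ proportional to $(1-\pi)qk_1\chi\,y^j\mathbb I(|y|\le Du_n)$. This function is $O(u_n)$, which does not affect a polynomial rate. ∎

### B.3 Below the threshold

**Lemma 2.** *If $b_0\max\sigma<1$, then $\|\Xi_g-P_{g,\gamma}\|_{\rm TV}=\epsilon_n$ and $\int_{|y|>Du_n}(1+|y|)\,dP_{g,\gamma}=\epsilon_n$, uniformly over interior $g$ and $b\le b_0$.*

*Proof.* Choose $\zeta>0$ with $\beta^{p/(p-1)}\le1-3\zeta$ throughout. By (8),
$$\log\{Z_{(1+\eta)\gamma}/Z_\gamma^{1+\eta}\}=\ell\big[\beta^{p/(p-1)}\{\eta+O(\eta^2)\}+o(1)\big].$$
For a small fixed $\eta>0$, Markov's inequality therefore gives
$$P_{g,\gamma}(W>N^{1-\zeta}Z_\gamma)\le N^{-\eta(1-\zeta)}Z_{(1+\eta)\gamma}/Z_\gamma^{1+\eta}\le N^{-\eta\zeta}.\tag{12}$$
It follows that $P_{g,\gamma}(|Y|>Du_n)\le N^{-\eta\zeta}+Nn^{-6}$. The second claim follows from (8) and the Cauchy–Schwarz inequality.

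Let $S=\sum_{j>1}R_jK_{1j}W_j$. Condition on $G_1=g$ and on the event that all other observed $|Y_j|\le Du_n$. By (5), (6) and $Z_\gamma\ge P_g(Y\ge0)\ge c$, the conditional mean of $S$ is at most $(1+\epsilon_n)Nrk_1Z_\gamma$. Jensen's inequality for $S\mapsto e^{\gamma y}/(e^{\gamma y}+S)$ now gives
$$\Xi_g(dy)\ge(1+\epsilon_n)P_{g,\gamma}(dy)\quad\text{on }\{e^{\gamma y}\le N^{1-\zeta}Z_\gamma\}.$$
This set has $P_{g,\gamma}$-probability $1+\epsilon_n$ by (12), while $\Xi_g(\mathbb R)\le1+\epsilon_n$ by (11). The first claim follows. ∎

### B.4 The limit on both sides of the threshold

**Lemma 3.** *Fix $g=(x,a)$ with $x\in(0,1)^d$. Let $\gamma=b_n\lambda_n$, where $b_n\to b$ in $[0,B]$. Then, for every $\delta>0$,*
$$\Xi_g(\mathbb R)\to\kappa_b(g),\qquad\Xi_g\{y:|y/u_n-\mu_b(g)|>\delta\}\to0.$$

*Proof.* Write $\beta=b\sigma(g)$, $\alpha=\alpha_b(g)$ and $t_n=t(1)$. Steps 1 and 2 are a version of the calculation for sums of random exponentials in Ben Arous et al. (2005).

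*Step 1: location.* Up to constant factors, $1-e^{-w}$ equals $\min(1,w)$. If $-\ell^{-1}\log t\to z>0$, Laplace's method and (7) give
$$-\ell^{-1}\log F_g(t)\to I(z)=\min_{v\ge0}\{v^p+(z-p\beta v)_+\}.$$
The minimand is strictly convex, and negative $v$ have exponent at least $z+c|v|^p$. Hence the integral defining $F_g(t)$ concentrates at the unique minimizer.

The function $I$ is strictly increasing. It equals one at
$$z_*=\begin{cases}1+(p-1)\beta^{p/(p-1)},&\beta\le1,\\p\beta,&\beta>1,\end{cases}$$
where the minimizer is $v_*=\min(1,\beta)^{1/(p-1)}$. Therefore $-\ell^{-1}\log t_n\to z_*\ge1$. For fixed $s,\delta>0$, all but a vanishing fraction of $F_g(st_n)$ comes from the window $|y/u_n-\mu_b(g)|\le\delta$.

*Step 2: $NF_g(st_n)\to s^\alpha$ for each $s>0$.* If $\beta<1$, then $z_*>p\beta v_*$. For small $\delta$, $t_nW\to0$ uniformly on the window, so $F_g(st_n)/F_g(t_n)\to s$.

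If $\beta\ge1$, a shift of variable gives
$$F_g(st_n)=\int(1-e^{-t_ne^{\gamma y}})f(y-\gamma^{-1}\log s\mid g)\,dy.$$
The shift is $o(u_n)$, so this integral also concentrates on the window. There the mean value theorem and Assumption 2 give
$$\log\frac{f(y-\gamma^{-1}\log s\mid g)}{f(y\mid g)}=\{\beta^{-1}+O(\delta)+o(1)\}\log s.$$
Letting $n\to\infty$ and then $\delta\downarrow0$ proves the claim.

*Step 3: domination.* Let $t\le t_n$ and $\gamma>0$. Then $y_0=\gamma^{-1}\log(1/t)\ge cu_n$, so $\partial_yV\ge c\gamma$ on $[y_0,\infty)$. Hence $P_g(tW>e)\le e^{-c}P_g(tW>1)$, which is also trivially true if $\gamma=0$. It follows that $P_g(tW>e)\le CP_g(1<tW\le e)$, and so
$$F_g(t)\le CE_g\{tW\,\mathbb I(tW\le e)\}\le CtF_g'(t).$$
Integration gives $NF_g(st_n)\le s^c$ for $s\le1$. Concavity gives $NF_g(st_n)\le s$ for $s\ge1$.

*Step 4: mass.* Fix $s>0$. By (6), the region $\|u\|>\rho$ contributes $o(1)$ to $nJ_g(st_n)$. On the rest, apply (5) and Step 2. Step 3 supplies the integrable bound $(sK)^c+sK$, so
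$$nJ_g(st_n)\to r(g)\int\{sK(u)\}^\alpha du=r(g)k_\alpha s^\alpha.$$
By monotonicity, $t(v)/t_n\to v^{1/\alpha}$ and $nJ_g\{t(v)\}\to r(g)k_\alpha v$. By (10), the integrand in (11) is at most $Ce^{-cv}$. Consequently
$$\Xi_g(\mathbb R)\to r(g)k_1\int_0^\infty e^{-r(g)k_\alpha v}dv=k_1/k_\alpha=\kappa_b(g).$$

Now take $\mathcal Y$ in (9) to be the complement of the window. The range $t\le st_n$ contributes at most $CNE_g\{(1-e^{-st_nW})\mathbb I(Y\in\mathcal Y)\}$, which tends to zero by Steps 1 and 2. The range $t>st_n$ contributes at most $Ce^{-cs^\alpha}+o(1)$ by (10). Let $s\to\infty$. ∎

### B.5 Completion of the proof

With $\phi_i=\phi(G_i)$,
$$\widehat\theta(\gamma)=\Big\{\frac1n\sum_i(R_i+M_i\widehat\xi_i)\phi_i\phi_i^{\mathrm T}\Big\}^{-1}\frac1n\sum_i(R_i+M_i\widehat\xi_i)\phi_i\widehat Y_i.\tag{13}$$
The matrix dominates the complete case matrix. Its inverse is therefore bounded, simultaneously for all $\gamma$, with probability tending to one. The complete case terms converge at a polynomial rate to $E(\pi\phi\phi^{\mathrm T})$ and $E(\pi m_0\phi)$.

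*Part (i).* By Lemmas 1 and 2, the remaining terms are uniformly within $O_P(n^{-c})$ of $E\{(1-\pi)\phi\phi^{\mathrm T}\}$ and $E\{(1-\pi)m_\gamma\phi\}$. Since $m_\gamma=O(u_n)$, the claim follows.

*Part (ii).* Along any sequence $b_n\to b$, Lemma 3, (11) and bounded convergence give
$$E\Big\{(1-\pi)\chi\int_{|y|\le Du_n}(y/u_n)^j\,\Xi_G(dy)\Big\}\to E\{(1-\pi)\chi\kappa_b\mu_b^j\}.$$
The limit is continuous in $b$, so the convergence is uniform on $[0,B]$. Lemma 1 and (13) give the limit of $\widehat\theta$. Taking $\chi=1$ and $j=0$ gives that of $\widehat\kappa$.

*Part (iii).* Since $K>0$, we have $k_\alpha\to\infty$ as $\alpha\downarrow0$. Thus $\Theta(b)\to0$. By (13), it remains to show that $h^d\sum_i\widehat\xi_i$ is uniformly small for $\gamma\ge\gamma_1=B\lambda_n$ when $B$ is large.

Fix $L\ge1$, and put $\eta=\min_{\|u\|_\infty\le L}K(u)>0$. Let $Y_i^*$ be the largest pseudo-outcome of the other respondents in the stratum with $\|X_j-X_i\|_\infty\le Lh$, or $-\infty$ if there are none. With probability tending to one, $2\gamma_1\max_j|\widehat Y_j-Y_j|\le\log2$. For every real $z$, the quantity $\min(1,\eta^{-1}e^{\gamma z})$ is nonincreasing in $\gamma$. On that event, therefore,
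$$\sup_{\gamma\ge\gamma_1}\widehat\xi_i\le\overline\xi_i:=R_i\min\{1,2\eta^{-1}e^{\gamma_1(Y_i-Y_i^*)}\}.$$

The hazard of $P_g$ on $(-\infty,Du_n]$ is at most $C_0\lambda_n$, where $C_0$ does not depend on $g$, $B$ or $L$. Indeed, above a fixed large $y_1$, Assumption 2 gives $P_g(Y>y)\ge f(y\mid g)\int_0^1e^{-C\lambda_ns}ds$. Below $y_1$, the density is bounded and the survival probability is bounded away from zero. For $y\le Du_n$, it follows that
$$E_g\min\{1,2\eta^{-1}e^{\gamma_1(Y-y)}\}=\int_0^1P_g\Big\{Y>y-\frac1{\gamma_1}\log\frac2{\eta v}\Big\}dv\le P_g(Y>y)\int_0^1\Big(\frac2{\eta v}\Big)^{C_0/B}dv.$$
Choose $B$ so large that the last integral is at most 2.

Each cube of side $Lh$ contains at most one respondent per stratum with $Y_i>Y_i^*$. Conditioning on everything except $Y_i$ gives
$$h^dE\sum_i\overline\xi_i\le2h^dE\,\#\{i:R_i=1,\ Y_i>Y_i^*\}+NP(\Omega_n^c)\le CL^{-d}+o(1),$$
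with $C$ independent of $B$ and $L$. Since $L$ is arbitrary, Markov's inequality and part (ii) prove uniform convergence on $[0,\infty)$.

Finally, by Theorem 1(ii), the limit of $n^{-1}\sum_iM_i\widehat\xi_i$ as $\gamma\to\infty$ is $O_P(h^d)$. Then (13) gives $\lim_{\gamma\to\infty}\widehat\theta(\gamma)-\widehat\theta_{\rm CC}=O_P(h^du_n)=o_P(1)$. ∎

## Web Appendix C: Proof of Theorem 3

All bounds below are uniform over $\mathcal F$. Let $\Lambda_g(\tau)=\log E_ge^{\tau Y}$. Tilting preserves the curvature of $V$, and the mode $y_\tau$ of $P_{g,\tau}$ satisfies $|y_\tau|\le\overline\sigma^2(L+|\tau|)$. Moreover,
$$(y-y_\tau)\{\partial_yV(y,g)-\tau\}\ge(y-y_\tau)^2/\overline\sigma^2.$$
Integration by parts then bounds each even moment of $Y-y_\tau$ under $P_{g,\tau}$ by the corresponding moment of $\mathcal N(0,\overline\sigma^2)$. The Cramér–Rao inequality for location bounds the variance below by $\underline\sigma^2$. Hence
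$$\underline\sigma^2\le\Lambda_g''\le\overline\sigma^2,\qquad|m_\tau(g)-y_\tau|\le\overline\sigma,\qquad E\max_iR_iY_i^2\le n^{o(1)}.\tag{14}$$
For $g$ and $g'$ in one stratum, $\Lambda_{g'}(\tau)-\Lambda_g(\tau)=\log\int e^{V(y,g)-V(y,g')}dP_{g,\tau}$. Jensen's inequality, applied in both directions, gives
$$|\Lambda_g(\tau)-\Lambda_{g'}(\tau)|\le C\|x-x'\|(1+|\tau|)^3.\tag{15}$$

*Upper bound.* Put $s=(\log n)^{-1/2}$. Let $\Lambda_{\mathcal C}$ be the cumulant generating function of a respondent's pseudo-outcome in cell $\mathcal C$, and let $\widehat\Lambda_{\mathcal C}$ be its empirical version. By (15), $\Lambda_{\mathcal C}=\Lambda_g+O(s^3)$ for $g\in\mathcal C$ and arguments of order at most $\sqrt{\log n}$.

For $\tau\in\{\gamma_0-s,\gamma_0,\gamma_0+s\}$, put $U=\exp\{\tau Y-\Lambda_{\mathcal C}(\tau)\}$, which has mean one among respondents in the cell. The function $\overline\sigma^2\tau^2/2-\Lambda_g(\tau)$ is convex and vanishes at zero. Therefore
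$$\log EU^{1+\varepsilon}\le\varepsilon(1+\varepsilon)\overline\sigma^2\tau^2/2+O(s^3)\le\varepsilon(1-\varepsilon)\log n+O(1).$$

Except with probability $O(n^{-1})$, each cell has $N_{\mathcal C}\ge cn/\log^{3d}n$ respondents. For independent centred variables, the inequality of von Bahr and Esseen (1965) states that $E|\sum_iz_i|^{1+\varepsilon}\le2\sum_iE|z_i|^{1+\varepsilon}$. Conditional on such a count, the cell average $\overline U$ satisfies
$$P(|\overline U-1|>s^2)\le Cs^{-4}N_{\mathcal C}^{-\varepsilon}n^{\varepsilon(1-\varepsilon)}\le n^{-\varepsilon^2+o(1)}.$$

Take a union bound over the cells and the three values of $\tau$. Outside an event of probability at most $n^{-\varepsilon^2+o(1)}$, we have $|\widehat\Lambda_{\mathcal C}(\tau)-\Lambda_g(\tau)|\le Cs^2$ at all of them. By convexity, $\widehat m_{\mathcal C}=\widehat\Lambda_{\mathcal C}'(\gamma_0)$ lies between the two adjacent difference quotients. Hence $|\widehat m_{\mathcal C}-m_{\gamma_0}(g)|\le Cs$ for all $g\in\mathcal C$. The exceptional event contributes $o(1)$ to the expected error, by (14) and the Cauchy–Schwarz inequality.

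The sample version of $\Sigma$ is within $n^{-1/4}$ of $\Sigma$ except with probability $O(e^{-c\sqrt n})$. The cutoff in Step 4 makes that event negligible. After $\widehat m_{\mathcal C}$ is replaced by $m_{\gamma_0}(G_i)$, the regression averages independent terms of variance $O(\log n)$. The estimator is thus within $o(1)$ in $L^1$ of
$$\Sigma^{-1}E\big(\phi\big[\pi m_0+(1-\pi)\{m_{\gamma_0}+\tfrac12(\overline\sigma^2+\underline\sigma^2)(\gamma_n-\gamma_0)\}\big]\big).$$
By (14), the expression in braces differs from $m_{\gamma_n}$ by at most $(\overline\sigma^2-\underline\sigma^2)(\gamma_n-\gamma_0)/2$. This proves the upper bound as $\varepsilon\downarrow0$. It also proves the last assertion of the theorem, where $\gamma_0=\gamma_n$.

*Lower bound.* Suppose that $b>1/\overline\sigma$, and put $y_n=\overline\sigma\sqrt{2\log n}$. Let $\chi$ be Lipschitz in $x$ with $|\chi|\le1$. Define
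$$v_\pm(g)=\tfrac12(\overline\sigma^2+\underline\sigma^2)\pm\tfrac12(\overline\sigma^2-\underline\sigma^2)\chi(g),$$
$$V_\pm(y,g)=\frac{y^2}{2\overline\sigma^2}+\frac12\Big\{\frac1{v_\pm(g)}-\frac1{\overline\sigma^2}\Big\}(y-y_n)_+^2+c_\pm(g),$$
where $c_\pm$ are normalizing constants. The curvature conditions hold, and $\partial_yV_\pm(0,g)=0$. We have $(y-y_n)_+^2\le|y|^3/y_n$. The Lipschitz constants of $c_\pm$ are at most a constant times the $\mathcal N(0,\overline\sigma^2)$ expectation of $(Y-y_n)_+^2$, which tends to zero. Both densities therefore belong to $\mathcal F$ for large $n$.

Each density dominates that of $\mathcal N(0,\overline\sigma^2)$ on $(-\infty,y_n]$, a set of Gaussian probability $1-o(1/n)$. The two laws of the whole sample are thus at total variation distance $o(1)$.

Their tilted modes at $\gamma_n$ are $y_n+v_\pm(g)(\gamma_n-y_n/\overline\sigma^2)$. By (14), the two values of $\omega^{\mathrm T}\theta(\gamma_n)$ differ by
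$$(\overline\sigma^2-\underline\sigma^2)(b-1/\overline\sigma)\sqrt{2\log n}\;E\{(1-\pi)\chi\,\omega^{\mathrm T}\Sigma^{-1}\phi\}+O(1).$$
By Le Cam's two-point bound, the larger of the two risks is at least half the absolute difference, multiplied by one minus the total variation distance. Take $\chi=\max\{-1,\min(1,k\,\omega^{\mathrm T}\Sigma^{-1}\phi)\}$, and let $n\to\infty$ and then $k\to\infty$. This gives the stated constant. ∎
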